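\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\holder}[1]{\|#1\|_\frac12}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}

\title{Estimating the Work of a Search from a Small Summary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A prize is hidden in one of $N$ boxes, with probabilities proportional to counts which are built up by at most $N^4$ insertions and removals. An observer with free random bits sees each change once and must estimate the minimal expected work of finding the prize. By a bound of Buck and Wiedemann, the H\"older norm of order $1/2$ gives this work to within a factor $O(\log N)$, and it needs only $O(\log N)$ bits of memory. We show that no summary of that size improves the order of this factor. A factor $D$, for $2\le D\le\log N$, requires $\Omega(D^{-1/2}\log^{3/2}N)$ bits. A factor $1+\epsilon$, for $N^{-1/50}\le\epsilon\le1/200$, requires $\Omega(\epsilon^{-2}\log^{3/2}N)$ bits. Both bounds are attained to within a factor $O(\log\log N)$, and the second to within a constant when also $\epsilon\le\log^{-2}N$.
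\end{abstract}
\maketitle

\section{A Bookkeeping Problem}

Suppose tokens are dropped into $N$ boxes and taken out again, one at a time, until box $i$ holds $x_i$ of them. A prize is then hidden according to the density $p(i)=x_i/|x|$, where $|x|=\sum x_i$. (The boxes might be passwords, and the tokens the accounts that use them.) A searcher who opens the boxes from most to least likely expects to open $W_I=\sum_i i\,p^{\downarrow}(i)$ of them, where $p^\downarrow$ is $p$ in decreasing order. This is the \emph{ideal work}, also known as the guessing entropy. You watch the tokens come and go, but have no room to keep the counts. How well can you estimate $W_I$?

Buck and Wiedemann \cite{BW} pointed out the difficulty of estimating $W_I$ ahead of sorting the probabilities. Their Theorem~3, found independently by Arikan \cite{Arikan}, says that
\begin{equation}\label{eqn:BW}
\frac{\holder{p}}{H_N}\le W_I\le\holder{p},\qquad\text{where}\quad \holder{p}=\Big(\sum_i\sqrt{p(i)}\Big)^2,\quad H_N=\sum_{i=1}^N\frac1i .
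\end{equation}
The factor $H_N$ is sharp for this particular statistic. Our question is whether some other small summary of $x$ could do better.

\begin{definition}
A \emph{stream} starts with empty boxes, makes at most $N^4$ updates, and ends with counts $x\ne0$. Each update inserts a token or removes one that is present. An \emph{estimator with $s$ bits} is an automaton with at most $2^s$ states which reads the updates once and outputs a number $\widehat W$. Its initial state, transitions and outputs may depend on a random seed $\omega$, which is not charged for. It has \emph{gap} $D$ and \emph{failure probability} $\delta$ if, for every stream, $W_I\le\widehat W\le DW_I$ with probability at least $1-\delta$.
\end{definition}

Throughout, $N$ is sufficiently large, logarithms are natural unless marked, and implied constants are absolute. Put $F=\sum\sqrt{x_i}$. By the work of Indyk \cite{Indyk} and of Kane, Nelson and Woodruff \cite{KNW}, $O(\log N)$ bits suffice to produce a number $\widehat F$ with
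\begin{equation}\label{eqn:KNW}
F\le\widehat F\le2F\quad\text{with probability at least }0.99 .
\end{equation}
The total $|x|$ can be kept exactly. By \eqref{eqn:BW}, the \emph{H\"older estimate} $\widehat F^2/|x|$ therefore has gap $4H_N$ and uses $O(\log N)$ bits.

We will show that every estimator of this size has gap $\Omega(\log N)$, and that a constant gap requires $\Omega(\log^{3/2}N)$ bits. Theorems~\ref{thm:coarse} and~\ref{thm:fine} give the lower bounds for large and small gaps. Theorem~\ref{thm:upper} matches both to within $O(\log\log N)$, and Theorem~\ref{thm:tight} finds the exact order for gaps $1+\epsilon$ with $N^{-1/50}\le\epsilon\le\log^{-2}N$. The lower bounds cover every summary that is additive in $x$, since such a summary can process removals. They do use removals, and we claim no lower bound for general algorithms that see only insertions.

We know of no earlier lower bound for this problem. The general results on symmetric norms \cite{BBCKY} and cascaded norms \cite{AKO} are tight only up to powers of $\log N$, which is the whole range at issue here. The closest work is on cascaded norms of a matrix, by Jayram and Woodruff \cite{JW} and by Li and Woodruff \cite{LW}. Indeed, if boxes with comparable counts are collected into $O(\log N)$ rows, then $|x|W_I$ is, up to constants, the sum of the squares of the row totals of $\sqrt{x_i}$. In our problem, however, the row of a box is not known until the stream ends, and no count may be negative.

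It is convenient to work with
$$
V=V(x)=\sum_{i,j}\min(x_i,x_j)=\int_0^\infty n_x(y)^2\,dy,\qquad n_x(y)=\#\{i\mid x_i>y\}.
$$
The $i$th largest count occurs $2i-1$ times in the double sum (compare \cite[Lemma~2]{BW}). Since $V\ge|x|$, this and \eqref{eqn:BW} give
\begin{equation}\label{eqn:V}
W_I=\frac{V+|x|}{2|x|},\qquad \frac{V}{2|x|}\le W_I\le\frac{V}{|x|},\qquad F^2\le H_NV .
\end{equation}
If $x$ and $x'$ have disjoint supports then $n_{x+x'}=n_x+n_{x'}$, so
\begin{equation}\label{eqn:sum}
V(x)\le V(x+x')\le2V(x)+2V(x').
\end{equation}

\section{What An Estimator Remembers}

Fix an estimator with $s$ bits, gap $D$ and failure probability $\delta$. We will construct a random background which has small ideal work and uses up nearly all of the estimator's attention. The plan of dividing the information in a summary among independent pieces of its input comes from \cite{BJKS}, and that of gaining a logarithm from geometrically spaced layers is used in \cite{KNW,LW}.

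The first step is to make the estimator symmetric. Let $Y$ be uniform on $\{0,\dots,N^2-1\}^N$ and let $\sigma$ be a uniform permutation of the boxes, with $\omega,\sigma,Y$ independent. For $z\in\mathbf Z^N$, insert the vector $\sigma(Y+z)$, reduced modulo $N^2$, box by box. The \emph{view} $U(z)$ consists of $\omega$, $\sigma$, $Y$ and the resulting state.

\begin{lemma}\label{lem:view}
\textup{(i)} For each permutation $\pi$ and each $v\in\mathbf Z^N$, there is one bijection which carries the law of $U(z)$ to the law of $U(\pi z+v)$ for every $z$.

\textup{(ii)} Let $z,v\ge0$, with $|z|,|v|\le N$ and $z+v\ne0$. From $U(z)$ and $v$ one can estimate the ideal work of $z+v$ with gap $D$ and failure probability $\delta+1/N$.
\end{lemma}
\begin{proof}
For (i), keep $\omega$ and the state, and replace $(\sigma,Y)$ by $(\sigma\pi^{-1},\pi Y-v \bmod N^2)$. For (ii), continue the automaton by removing $\sigma Y$ and inserting $\sigma v$. The reduction modulo $N^2$ has an effect with probability at most $|z|/N^2$. When it has none, the automaton has read a legal stream of length at most $2N^3+2N$, independent of $\omega$, which ends at $\sigma(z+v)$.
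\end{proof}

Random vectors in this section and the next two take finitely many values and are independent of $(\omega,\sigma,Y)$. Writing $I$ for mutual information, put $\cI(Z)=I(Z;U(Z))$. Only the state depends on $Z$, so $0\le\cI(Z)\le s$. For independent $A$ and $C$, put $J(A,C)=I(A;U(A+C))$. For independent $A,B,C$ we then have
\begin{equation}\label{eqn:J}
J(A,C)=\cI(A+C)-\cI(C),\qquad J(A,B+C)\le J(A,C).
\end{equation}
The equality is the chain rule, because $I(C;U(A+C)\mid A)=\cI(C)$ by Lemma~\ref{lem:view}(i). For the inequality, independence gives $J(A,B+C)\le I(A;U(A+B+C)\mid B)$, and the right side is $J(A,C)$ by the same lemma. For additive summaries this is the entropy inequality of Kaimanovich and Vershik \cite{KV}. A submodular entropy is put to similar use in \cite{GH}.

A \emph{coin of height $h$} is a pair of boxes with a pile of $h$ tokens in one of the two, chosen fairly. Different coins are independent and occupy different boxes. Let $\ell=\lfloor\frac1{10}\log_2N\rfloor$. Every configuration in our lower bounds has $O(2^{5\ell})=O(\sqrt N)$ boxes and tokens, so there is always room for it and Lemma~\ref{lem:view}(ii) applies.

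\begin{lemma}\label{lem:background}
There are an integer $t$ with $\ell<t\le2\ell$, a sum of coins $C$ with $V(C)\le9\ell4^t$, and numbers $g_0,\dots,g_t\ge0$ with
$$
\sum_{j=0}^t g_j\le\frac{2s}{\ell},
$$
such that any sum $A$ of $n$ further coins of height $4^j$, $0\le j\le t$, has $J(A,C)\le n2^{j-t}g_j$.
\end{lemma}
\begin{proof}
Let $f(m)$ be the value of $\cI$ on a sum having $m_j$ coins of height $4^j$ for each $j$. By Lemma~\ref{lem:view}(i) it does not matter which boxes are used. Let $\partial_jf(m)$ be the increase in $f$ when $m_j$ is raised by one. By \eqref{eqn:J} it is nonnegative, and nonincreasing in every coordinate of $m$.

Define $m^t$ by $m^t_j=2^{t-j}$ for $0\le j\le t$ and $m^t_j=0$ for $j>t$. Since $0\le f\le s$, some $t$ with $\ell<t\le2\ell$ has $f(m^t)-f(m^{t-1})\le s/\ell$. Adding the new coins one at a time shows that
$$
f(m^t)-f(m^{t-1})\ge\sum_{j=0}^t2^{t-j-1}\,\partial_jf(m^t).
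$$
Let $C$ have the coins $m^t$, and let $g_j=2^{t-j}\partial_jf(m^t)$. The bound on $\sum g_j$ follows. Adding the coins of $A$ one at a time gives $J(A,C)\le n\,\partial_jf(m^t)$. Finally, however the coins fall,
$$
V(C)=\sum_{j,j'=0}^t2^{2t-j-j'}4^{\min(j,j')}=4^t\sum_{j,j'=0}^t2^{-|j-j'|}\le3(t+1)4^t\le9\ell4^t .
$$
\end{proof}

\section{How Good Is The H\"older Estimate?}

If an estimator knows little about some coins, it cannot notice their piles being moved. The next lemma makes this precise, and plays the part of the Poincar\'e inequalities in \cite{AJP}. Distances between views are total variation distances between their laws, averaged over $C$ when forming those laws.

\begin{lemma}\label{lem:move}
Let $G$ and $G'$ be disjoint sets of $n$ boxes each, not used by $C$. Let $h=4^j$ with $0\le j\le t$, and let $z\in\mathbf Z^N$. The distance between $U(C+z+h1_G)$ and $U(C+z+h1_{G'})$ is at most $(2n2^{j-t}g_j)^{1/2}$.
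\end{lemma}
\begin{proof}
By Lemma~\ref{lem:view}(i) we may take $z=0$. Pair $G$ with $G'$ to make a sum $A$ of $n$ coins. Let $\mu_\xi$ be the law of $U(C+A)$ given that these coins show the outcome $\xi$, and let $\mu$ be the average of the $\mu_\xi$. Let $\bar\xi$ be $\xi$ with every coin reversed. Exchanging boxes within pairs shows, again by Lemma~\ref{lem:view}(i), that the distance from $\mu_\xi$ to $\mu_{\bar\xi}$ is the same for all $\xi$. This is the distance we want, and it is at most twice the average distance from $\mu_\xi$ to $\mu$. By Pinsker's and Jensen's inequalities that average is at most $(J(A,C)/2)^{1/2}$. Now use Lemma~\ref{lem:background}.
\end{proof}

Since $z$ is arbitrary, piles may be moved on top of other piles. This lowers the ideal work while keeping every count nonnegative.

\begin{theorem}\label{thm:coarse}
Let $2\le D\le\log N$. An estimator with gap $D$ and failure probability $1/3$ has $\Omega(D^{-1/2}\log^{3/2}N)$ bits.
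\end{theorem}
\begin{proof}
Let $a$ be the least integer with $4^a>40D\ell$. For large $N$ we have $a\le\ell/2$. Fix $j$ with $0\le j\le t-a$. On boxes not used by $C$, let $v_0$ consist of $2^{t-j+a}$ piles of height $4^j$. For $0\le r<a$, form $v_{r+1}$ by dividing the piles of $v_r$ into four equal groups and moving three of the groups, in turn, onto the fourth. Thus $v_r$ has $2^{t-j+a-2r}$ piles of height $4^{j+r}$, and $V(v_r)=4^{t+a-r}$. By \eqref{eqn:sum},
$$
V(C+v_0)\ge4^{t+a}>40D\ell4^t,\qquad V(C+v_a)\le20\ell4^t .
$$
These two vectors have the same number of tokens, and their ideal works do not depend on how the coins fall. By \eqref{eqn:V} the first ideal work is more than $D$ times the second. Lemma~\ref{lem:view}(ii) therefore tells the two views apart, and their distance is at least $1-2(1/3+1/N)\ge1/4$.

On the other hand, the step from $v_r$ to $v_{r+1}$ consists of three moves of $2^{t-j+a-2r-2}$ piles. Lemma~\ref{lem:move} and the triangle inequality give
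$$
\frac14\le3\sum_{r=0}^{a-1}2^{(a-r-1)/2}\sqrt{g_{j+r}} .
$$
Average this over the permitted $j$, of which there are at least $\ell/2$. For each $r$ the average of $g_{j+r}$ is at most $4s/\ell^2$, so that of $\sqrt{g_{j+r}}$ is at most $2\sqrt s/\ell$. Summing the geometric series, we find $1/4\le15\cdot2^{a/2}\sqrt s/\ell$. Since $2^a\le\sqrt{160D\ell}$, it follows that $s=\Omega(\ell^{3/2}/\sqrt D)$.
\end{proof}

\begin{corollary}
For $m\ge1$, an estimator with at most $m\log N$ bits and failure probability $1/3$ has gap $\Omega(m^{-2}\log N)$.
\end{corollary}
\begin{proof}
This is clear if the gap $D$ exceeds $\log N$. Otherwise apply Theorem~\ref{thm:coarse} with $\max(D,2)$.
\end{proof}

In particular the order of the factor $H_N$ in \eqref{eqn:BW} cannot be improved by any estimator with $O(\log N)$ bits.

\section{The Price Of Precision}

An accurate estimator can detect a slight correlation between two sets of coins. We use the strong data processing inequality for independent bits (see \cite{AGKN}), in the following form. Let $\xi$ be uniform on $\{0,1\}^n$, and obtain $\xi'$ by reversing each bit independently with probability $(1-\rho)/2$. If $U$ is conditionally independent of $\xi'$ given $\xi$, then
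\begin{equation}\label{eqn:SDPI}
I(\xi';U)\le\rho^2I(\xi;U).
\end{equation}
Its use to obtain a factor $\epsilon^{-2}$ follows Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}.

\begin{theorem}\label{thm:fine}
Let $N^{-1/50}\le\epsilon\le1/200$ and $1/N\le\delta\le1/3$. An estimator with gap $1+\epsilon$ and failure probability $\delta$ has $\Omega(\epsilon^{-2}\log(1/\delta)\log^{3/2}N)$ bits.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:background} choose $j\le\ell/2$ with $g_j\le4s/\ell^2$. Let $a$ be the least integer with $4^a\ge9\ell$, and put $h=4^j$ and $n=2^{t-j+a}$. Then $n\ge N^{1/20}$ and $n^2h\ge V(C)$. A sum $A$ of $n$ new coins of height $h$ satisfies
\begin{equation}\label{eqn:JA}
J(A,C)\le2^ag_j\le24s\,\ell^{-3/2}.
\end{equation}

Let $A'$ place a second pile of height $h$ in each of the same $n$ pairs, and suppose it chooses the same box as $A$ in $k$ of them. Then $n_{A+A'}$ equals $2n-k$ on $[0,h)$, equals $k$ on $[h,2h)$, and vanishes afterwards. Hence $V(C+A+A')$ is
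$$
\Phi(k)=V(C)+h\big((2n-k)^2+k^2\big)+2(2n-k)\int_0^hn_C+2k\int_h^{2h}n_C .
$$
Because $n_C$ is nonincreasing, $\Phi'(k)\le-4h(n-k)$. Also $\Phi(0)\le10n^2h$ by \eqref{eqn:sum}, and the total number $M$ of tokens is at most $\Phi(0)$. The ideal work is $w(k)=(\Phi(k)+M)/2M$, which decreases on $[0,n]$. Put
$$
\rho=100\epsilon,\qquad k_0=\frac n2+\frac{\rho n}8,\qquad k_1=\frac n2+\frac{3\rho n}8 .
$$
Since $k_1\le3n/4$, we have $\Phi(k_0)-\Phi(k_1)\ge\rho n^2h/4$. Therefore
$$
\frac{w(k_0)}{w(k_1)}\ge1+\frac\rho{80}>1+\epsilon .
$$

Now compare two experiments. In the first, $A'$ is uniform and independent of $A$. In the second, it agrees with $A$ in each pair independently with probability $(1+\rho)/2$. By Hoeffding's inequality, $k\le k_0$ in the first and $k\ge k_1$ in the second, each except with probability $e^{-n\rho^2/32}\le1/N$. Apply Lemma~\ref{lem:view}(ii) to $U=U(C+A)$ and $A'$, and ask whether the estimate is below $w(k_0)$. This test identifies either experiment with error at most $\delta'=\delta+2/N\le\min(3\delta,2/5)$.

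The law of $(A',U)$ in the first experiment is the product of its marginals in the second. A test cannot increase relative entropy, so in the second experiment
$$
I(A';U)\ge(1-2\delta')\log\frac{1-\delta'}{\delta'}=\Omega(\log(1/\delta)).
$$
By \eqref{eqn:SDPI} and \eqref{eqn:JA} the left side is at most $24\rho^2s\,\ell^{-3/2}$, which proves the theorem.
\end{proof}

\section{The Connection With The Random Strategy}

We turn to estimators which nearly meet these bounds. By \eqref{eqn:V} it is enough to estimate $V$ with the required gap. The best memoryless strategy of \cite{BW} draws box $i$ with probability $\sqrt{x_i}/F$. For two independent draws $i,j$, the mean of
$$
K(x_i,x_j)=\frac{\min(x_i,x_j)}{\sqrt{x_ix_j}}=e^{-|\log x_i-\log x_j|/2}
$$
is $V/F^2$. This is the case of a single factor in \cite[Theorem~8]{BW}. The mean is at least $1/H_N$, which suggests looking at all pairs among about $\sqrt{\log N}$ draws.

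We simulate the draws by random rescaling, as in precision sampling \cite{AKO}. Give each box an independent Poisson process of rate one on $(0,\infty)$. A point $\alpha$ has a position $u_\alpha$, the count $x_\alpha$ of its box, and the \emph{score} $z_\alpha=x_\alpha/u_\alpha^2$. Let $\cS(T)$ be the set of points with score above $T$. The number of these in box $i$ is Poisson with mean $\sqrt{x_i/T}$.

A \emph{counter} is an integer linear form in $x$, chosen by the seed, with coefficients of size $N^{O(1)}$. It occupies $O(\log N)$ bits. To save counters, we will recover the approximate counts of the boxes drawn without learning which boxes they are.

\begin{lemma}\label{lem:recover}
Let $1\le\kappa\le N$, let $\eta\in[1/N,1/16]$ be a power of two, and put $B=\lceil2\kappa/\sqrt\eta\,\rceil$. There are $O(B\log(B\log N))$ counters from which, given any fixed $T\ge(F/\kappa)^2$, one can compute a list of at most $3B$ positive numbers. Except with probability $O(B^{-12})$, the list has the form $(\hat x_\alpha)_{\alpha\in\widehat\cS}$, where, with $T_\pm=(1\pm2\eta)T$,
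$$
\cS(T_+)\subseteq\widehat\cS\subseteq\cS(T_-),\qquad x_\alpha\le\hat x_\alpha\le(1+4\eta)x_\alpha .
$$
\end{lemma}
\begin{proof}
Keep only the points with $u_\alpha\le B$, which include all of $\cS(T_-)$. Except with probability $2B^{-12}$, there are at most $NB^{13}$ of them and none has $u_\alpha<1/(NB^{12})$. In the exceptional case keep no counters and output the empty list.

Round $u_\alpha^{-2}$ down to a number $w_\alpha=m2^e$, with $m$ and $e$ integers and $1/\eta\le m<2/\eta$. Then $(1-\eta)z_\alpha\le w_\alpha x_\alpha\le z_\alpha$. Give each point an independent uniform tag in $\{1,\dots,B^{14}\}$, and call the pair consisting of $w_\alpha$ and the tag its \emph{key}. There are $O(B^{16}\log N)$ possible keys.

Put $\tau=\eta T$ and $c_\alpha=\min(1,z_\alpha/\tau)$. We have
$$
\E\sum c_\alpha\le\sum_i\int_0^\infty\min\Big(1,\frac{x_i}{\tau u^2}\Big)\,du=\frac{2F}{\sqrt\tau}\le B .
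$$
Hence $\E\exp(\sum c_\alpha)\le\exp((e-1)B)$, and $\sum c_\alpha\le3B$ except with probability $\exp(-B)$. The sum of $c_\alpha c_\beta$ over ordered pairs of distinct points with equal tags has mean at most $B^{-12}$, so it is below $1$ except with that probability. Assume both bounds. Within any key, the scores other than the largest then total at most $\tau$. Otherwise, within that key, $\sum_{\beta\ne\alpha}c_\beta\ge1$ for every $\alpha$, and the sum over pairs would be at least $\sum_\alpha c_\alpha\ge1$.

Now apply the Count-Min method \cite{CM}. Assign the keys independently and uniformly to $6B$ buckets, and let each bucket hold the sum of $w_\alpha x_\alpha$ over its points. After scaling by a power of two, each bucket is a counter. For a fixed key, the points of other keys in its bucket have $\sum c_\alpha$ of mean at most $1/2$. With probability at least $1/2$ this sum is below $1$, and those points then contribute less than $\tau$. Make $O(\log(B\log N))$ independent assignments, and let $\hat z$ be the least of the bucket values for a key. Except with probability $B^{-12}$, every key whose largest score belongs to $\alpha$ has
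$$
(1-\eta)z_\alpha\le w_\alpha x_\alpha\le\hat z\le z_\alpha+2\eta T,
$$
and every unused key has $\hat z\le\tau$.

List $\hat z/w$ for each key with $\hat z>T$, where $w$ is the first entry of the key. A point of $\cS(T_+)$ has the largest score in its key, and that key is listed because $(1-\eta)T_+>T$. A listed key has $z_\alpha>T_-$, and so
$$
1\le\frac{\hat z}{w_\alpha x_\alpha}\le\frac1{(1-\eta)(1-2\eta)}\le1+4\eta .
$$
Listed points have $c_\alpha=1$, so there are at most $3B$ of them. A longer list can arise only in an exceptional case, and we replace it by the empty list.
\end{proof}

With sums over ordered pairs of distinct points, or of distinct list entries, define
$$
P(T')=T\sum_{\alpha\ne\beta\in\cS(T')}K(x_\alpha,x_\beta),\qquad P=P(T),\qquad\widehat P=T\sum_{\alpha\ne\beta}K(\hat x_\alpha,\hat x_\beta).
$$

\begin{lemma}\label{lem:pairs}
In the setting of Lemma~\ref{lem:recover},
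$$
\E P=V,\qquad\Var P\le(8\sqrt{TV}+2T)V,\qquad\E(\widehat P-P)^2=O\big(\eta(V+T)^2\big).
$$
\end{lemma}
\begin{proof}
For a Poisson process of intensity $\nu$ and a symmetric function $\phi$, the sum $Z=\sum_{\alpha\ne\beta}\phi(\alpha,\beta)$ has mean $\iint\phi\,d\nu\,d\nu$ and variance $4\int(\int\phi\,d\nu)^2d\nu+2\iint\phi^2\,d\nu\,d\nu$; see \cite{LP}. In particular $\E P(T')=VT/T'$. Suppose $0\le\phi\le TK$, and that $\phi$ vanishes unless both scores exceed $T/4$. Then $\phi\le T$, and by the Cauchy--Schwarz inequality
$$
\int\phi(\alpha,\cdot)\,d\nu\le2\sqrt{\frac T{x_\alpha}}\sum_j\min(x_\alpha,x_j)=2\sqrt{\frac T{x_\alpha}}\int_0^{x_\alpha}n_x\le2\sqrt{TV}.
$$
Thus $\Var Z\le(8\sqrt{TV}+2T)\E Z$. This applies to $P$, and also to $\Delta=P(T_-)-P(T_+)$. Since $\E\Delta=O(\eta V)$, we get $\E\Delta^2=O(\eta(V+T)^2)$.

When the conclusion of Lemma~\ref{lem:recover} holds, using $\widehat\cS$ in place of $\cS(T)$ changes $P$ by at most $\Delta$. Using $\hat x$ in place of $x$ changes each term by a relative amount at most $2\eta$. Hence $|\widehat P-P|\le\Delta+2\eta(P+\Delta)$, whose mean square is as claimed. In all cases $\widehat P\le9B^2T$ and $P\le T|\cS(T)|^2$, where $|\cS(T)|$ is Poisson with mean at most $B$. So $\E(\widehat P-P)^4=O(B^8T^4)$. By Cauchy--Schwarz the exceptional event contributes $O(B^4T^2B^{-6})=O(\eta T^2)$.
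\end{proof}

From now on we obtain $\widehat F$ with independent random bits, condition on a value satisfying \eqref{eqn:KNW}, and take $T=(\widehat F/\kappa)^2$. By \eqref{eqn:V},
\begin{equation}\label{eqn:T}
(F/\kappa)^2\le T\le4(F/\kappa)^2\le4H_NV/\kappa^2 .
\end{equation}

\begin{theorem}\label{thm:upper}
\textup{(i)} For $2\le D\le\log N$, gap $D$ and failure probability $1/3$ can be achieved with $O(D^{-1/2}\log^{3/2}N\log\log N)$ bits.

\textup{(ii)} For $N^{-1/50}\le\epsilon\le1/200$ and $0<\delta\le1/3$, gap $1+\epsilon$ and failure probability $\delta$ can be achieved with $O(\epsilon^{-2}\log(1/\delta)\log^{3/2}N\log\log N)$ bits.
\end{theorem}
\begin{proof}
(i) Take $\eta$ to be a small constant. Lemma~\ref{lem:pairs} and Young's inequality give $\E(\widehat P-V)^2\le10^{-4}V^2+O(T^2)$. So for an absolute constant $c$ we have $|\widehat P-V|\le V/10+cT$ with probability at least $0.99$. By \eqref{eqn:T}, the number $\frac{10}9(\widehat P+cT)$ then lies between $V$ and $(\frac{11}9+O(H_N/\kappa^2))V$. A suitable $\kappa=O(\sqrt{(\log N)/D})$ makes the last factor at most $D$. We have used $O(\kappa\log\log N)$ counters.

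(ii) Take $\kappa=2\sqrt{H_N}$, so that $T\le V$. We use multilevel Monte Carlo \cite{Giles}. For $0\le j\le q=\lceil\log_2(1/\epsilon)\rceil$, let $\widehat P_j$ be $\widehat P$ with $\eta=4^{-j-2}$. Put $X_0=\widehat P_0$ and $X_j=\widehat P_j-\widehat P_{j-1}$, with both terms computed from the same Poisson processes. Then $\E X_j^2=O(4^{-j}V^2)$ by Lemma~\ref{lem:pairs}. One copy of $X_j$ takes $O(2^j(j+1)\kappa\log\log N)$ counters.

Average $\lceil\epsilon^{-2}3^{-j}\rceil$ copies of $X_j$ and add these averages, all copies being independent. The result has mean $\E\widehat P_q=V+O(\epsilon V)$ and variance $O(\epsilon^2V^2\sum_j(3/4)^j)=O(\epsilon^2V^2)$. It takes $O(\epsilon^{-2}\kappa\log\log N)$ counters in all. By Chebyshev's inequality its relative error is $O(\epsilon)$ with probability at least $0.9$.

Running the procedure with a small constant multiple of $\epsilon$ reduces the error to $\epsilon/4$, and division by $1-\epsilon/4$ then gives gap $1+\epsilon$. The median of $O(\log(1/\delta))$ independent runs has failure probability $\delta$.
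\end{proof}

\section{Cosine Sums}

The factor $\log\log N$ is the cost of reading the key of each draw. For small $\epsilon$ it can be avoided. We will use the draws only to get a rough picture of $n_x$, and then correct the resulting value of $V$ with counters of another kind. Correcting a preliminary estimate of a quadratic functional is a familiar device in statistics \cite{BR}. Assume now that $N^{-1/50}\le\epsilon\le\log^{-2}N$.

\begin{lemma}\label{lem:pilot}
From $\widehat F$ and $O(\epsilon^{-2}\sqrt{\log N})$ counters one can compute finitely many positive numbers $a_\alpha,\hat x_\alpha$ such that, with probability at least $0.95$, the function $\hat n(y)=\sum_\alpha a_\alpha1\{\hat x_\alpha>y\}$ satisfies $\int_0^\infty(\hat n-n_x)^2=O(\epsilon V)$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:recover} with $\kappa=H_N/\epsilon$ and $\epsilon/2<\eta\le\epsilon$, and let $a_\alpha=\sqrt{T/\hat x_\alpha}$. This takes $O(\epsilon^{-3/2}\log N\log(1/\epsilon))$ counters, which is within the stated bound because $\sqrt{\log N}\le\epsilon^{-1/4}$. The two functions
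$$
n_\pm(y)=\sum_{\alpha\in\cS(T_\pm)}\sqrt{T_\pm/x_\alpha}\;1\{x_\alpha>y\}
$$
have mean $n_x(y)$. By \eqref{eqn:T} and \eqref{eqn:V}, their variances integrate to $F\sqrt{T_\pm}=O(\epsilon V)$. So with probability $0.99$ both lie within $O(\sqrt{\epsilon V})$ of $n_x$ in $L^2$. Put $\theta=1+4\eta$. The conclusion of Lemma~\ref{lem:recover} gives
$$
(1-O(\eta))\,n_+(y)\le\hat n(y)\le(1+O(\eta))\,n_-(y/\theta).
$$
Since $n_x$ is nonincreasing,
$$
\int\big(n_x(y/\theta)-n_x(y)\big)^2dy\le\int\big(n_x(y/\theta)^2-n_x(y)^2\big)\,dy=4\eta V .
$$
Both bounds on $\hat n$ are therefore within $O(\sqrt{\epsilon V})$ of $n_x$, and so is $\hat n$.
\end{proof}

Condition on such an $\hat n$, and put $\lambda=1/\int\hat n^2$. Then $1/2\le\lambda V\le2$ for large $N$, and hence $\lambda|x|\le2$. For $r>0$ define
$$
b(r)=r^{-1/2}\sum_i(1-\cos\lambda rx_i),\qquad\hat b(r)=r^{-1/2}\sum_\alpha a_\alpha(1-\cos\lambda r\hat x_\alpha),\qquad d=b-\hat b .
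$$
The formula $\int_0^\infty(1-\cos ru)r^{-2}dr=\pi|u|/2$ implies that, for $u,v\ge0$,
$$
\int_0^\infty(1-\cos ru)(1-\cos rv)\,\frac{dr}{r^2}=\frac\pi2\min(u,v).
$$
By bilinearity, the norms in $L^2(dr/r)$ are
$$
\|b\|^2=\frac\pi2\lambda V,\qquad\|\hat b\|^2=\frac\pi2,\qquad\|d\|^2=\frac\pi2\lambda\int(n_x-\hat n)^2=O(\epsilon).
$$
From $1-\cos u\le\min(2,u)$ and Cauchy--Schwarz we also get
$$
0\le b(r)\le\lambda r^{1/2}\int_0^{2/(\lambda r)}n_x\le\sqrt{2\lambda V}\le2,
$$
and likewise $0\le\hat b\le2$.

Because $b(r)\le\min(2r^{1/2},2Nr^{-1/2})$, restricting $r$ to $R=[N^{-3},N^3]$ changes $\|b\|^2$ by $O(1/N)$. All further integrals, norms and inner products are over $R$ with the measure $dr/r$, whose total mass is $6\log N$. We have
\begin{equation}\label{eqn:correct}
\frac\pi2\lambda V=\|\hat b\|^2+2\langle\hat b,d\rangle+O(\epsilon).
\end{equation}
Only $\langle\hat b,d\rangle$ is unknown on the right.

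To measure it we use symmetric Poisson counters, as Wang does \cite{Wang}. His sketch keeps separate counters for each of $O(\log N)$ scales, for $O(\epsilon^{-2}\log^2N)$ bits in all. We instead put about $\sqrt{\log N}$ random scales into each counter. Let $\gamma=(\log N)^{-1/2}$, and let $\Gamma$ be a new Poisson process on $R$ with intensity $\gamma\,dr/r$. For each $r\in\Gamma$ and each box $i$, independently, let $\xi_{i,r}$ be the difference of two independent Poisson variables of mean $r^{-1/2}/2$. During the stream we keep
$$
S=\sum_ix_i\sum_{r\in\Gamma}r\,\xi_{i,r}.
$$
Afterwards, when $\lambda$ and $\hat b$ are known, we compute $X=L\cos\lambda S$, where
$$
L=\Big(\int\hat b-\frac1\gamma\sum_{r\in\Gamma}\hat b(r)\Big)\exp\Big(\sum_{r\in\Gamma}\hat b(r)\Big).
$$

\begin{lemma}\label{lem:cos}
$\E X=\langle\hat b,d\rangle+O(\epsilon)$ and $\E X^2\le\E L^2=O(\sqrt{\log N})$.
\end{lemma}
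\begin{proof}
The characteristic function of $\xi_{i,r}$ at $u$ is $\exp(-r^{-1/2}(1-\cos u))$. Hence $\E(\cos\lambda S\mid\Gamma)=\exp(-\sum_\Gamma b)$. For bounded $\psi$, tilting the law of $\Gamma$ by $\exp(\sum_\Gamma\psi)$ gives $\exp(\gamma\int(e^\psi-1))$ times the law of a Poisson process of intensity $\gamma e^\psi dr/r$. Taking $\psi=-d$ and then $\psi=2\hat b$, we obtain
\begin{align*}
\E X&=\exp\Big(\gamma\int(e^{-d}-1)\Big)\int\hat b\,(1-e^{-d}),\\
\E L^2&=\exp\Big(\gamma\int(e^{2\hat b}-1)\Big)\bigg(\frac1\gamma\int\hat b^2e^{2\hat b}+\Big(\int\hat b\,(e^{2\hat b}-1)\Big)^2\bigg).
\end{align*}
Both $\hat b$ and $d$ are bounded by $2$ in absolute value, and $\gamma\int|\psi|\le\sqrt6\,\|\psi\|$ for any $\psi$. In the first line the exponential is therefore $1+O(\sqrt\epsilon)$. The integral beside it is $\langle\hat b,d\rangle+O(\epsilon)$, and $\langle\hat b,d\rangle=O(\sqrt\epsilon)$. This gives $\E X$. In the second line the exponential and the two integrals following it are $O(1)$.
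\end{proof}

By Chebyshev's inequality, the average of $\lceil\epsilon^{-2}\sqrt{\log N}\rceil$ independent copies of $X$ is within $O(\epsilon)$ of $\langle\hat b,d\rangle$ with probability $0.99$. Equation \eqref{eqn:correct} then gives $V$ with relative error $O(\epsilon)$.

It remains to fit each $S$ into a counter. The absolute values of its coefficients have expected sum at most $N\gamma\int r^{1/2}\le2N^{5/2}$. There are fewer than $N$ copies, so all coefficients are at most $N^5$ in size except with probability $O(1/N)$, in which case we give up. Rounding them to multiples of $N^{-2}$ changes $\lambda S$ by at most $2N^{-2}$, and hence changes $X$ by at most $2N^{-2}|L|$. By Lemma~\ref{lem:cos} and Markov's inequality, the average changes by more than $\epsilon$ with probability $O(1/N)$.

Including \eqref{eqn:KNW} and Lemma~\ref{lem:pilot}, the whole procedure succeeds with probability at least $0.9$. Replacing $\epsilon$ by a constant multiple affects none of the estimates, so we may rescale and take medians as in Theorem~\ref{thm:upper}. Together with Theorem~\ref{thm:fine}, this proves our last result.

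\begin{theorem}\label{thm:tight}
Let $N^{-1/50}\le\epsilon\le\log^{-2}N$ and $1/N\le\delta\le1/3$. The least number of bits in an estimator of the ideal work with gap $1+\epsilon$ and failure probability $\delta$ is
$$
\Theta\big(\epsilon^{-2}\log(1/\delta)\log^{3/2}N\big).
$$
\end{theorem}

We do not know whether the factor $\log\log N$ is needed for a constant gap. At $O(\log N)$ bits the question is settled: up to a constant, the H\"older estimate is as good as any.

\end{document}
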